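\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\peq}{\stackrel{+}{=}}
\newcommand{\pleq}{\stackrel{+}{\leq}}
\newcommand{\pgeq}{\stackrel{+}{\geq}}
\newcommand{\Mxy}{M_{X\rightarrow Y}}
\newcommand{\Myx}{M_{Y\rightarrow X}}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Post}{Postulate}

\begin{document}

\title{Binning can reverse the algorithmic asymmetry\\ between cause and effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janzing and Steudel justified causal discovery with additive noise models by showing that such a model from $X$ to $Y$ makes $P(Y)$ and $P(X|Y)$ share algorithmic information. For continuous variables they proposed to bin the data, and warned that binning also creates a dependence in the causal direction unless the bins are fine enough.

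We determine how far this argument can be carried. In every smooth scalar additive noise model whose regression function has positive slope, the binned {\it causal} conditional and one further number determine $P(X)$ up to the order of the bin width. A bound of the same type therefore holds in the causal direction. Let there be $m$ bins per axis and $\ell$ observations for estimating the conditional. For a fixed smooth, computable and non-degenerate mechanism, we find the worst-case order of the spurious information over H\"older log-densities, until it reaches the number of cells. For Lipschitz or smoother log-densities it is bounded if and only if $\ell=O(m^4)$. In dimension five or more, one observation per cell is thus already too many. In the scalar models above, an unknown regression function can postpone the threshold to $m^8$, but no further.

For $Y=X+E$ with Gaussian $E$, a random smooth density of $X$, and $\ell\approx m^\gamma$, comparing the two dependencies gives the right causal direction for $1<\gamma\leq 4$ and the wrong one for $\gamma>4$.
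\end{abstract}

\section{Binned variables in causal discovery}

Conditional independences cannot distinguish $X\rightarrow Y$ from $Y\rightarrow X$. The method of Hoyer et al.~\cite{Hoyer} prefers $X\rightarrow Y$ if $Y=f(X)+E$ with noise $E$ independent of $X$, and there is no such model in the other direction. Janzing and Steudel \cite{JS} based this rule on the following principle of \cite{LD,JSch}:

\begin{Post}[independence of cause and mechanism]${}$\\ \label{IC}
If $X$ causes $Y$, then $p_X$ and $p_{Y|X}$ have no significant algorithmic information in common.
\end{Post}

For computable positive distributions on $\Z_m^2$, $m$ prime, that are close enough to an additive noise model with non-constant $f$, they obtained
\begin{equation}\label{JSbound}
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-2\log m-m-2K(\epsilon)\,,
\end{equation}
where $K_\epsilon$ is the complexity at precision $\epsilon$ (see Section~\ref{AlIn}). Sections 6 and 7 of \cite{JS} transfer this to samples and, by binning, to continuous variables. However, (\ref{JSbound}) only favors $X\rightarrow Y$ if nothing similar holds in the causal direction. As pointed out there, the conditional of $Y$, given the bin of $X$, depends on how $X$ is distributed within the bin. The proposed remedy is to let the bin width tend to zero. We will see that this is not enough by itself, and find the relation between bin width and sample size that is needed.

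Let $X$ have a density $p=e^\varphi$ on $[0,1]^d$, and let $Y$ be real. Put $\Delta:=1/m$ and divide the cube into $m^d$ cells of side $\Delta$. We write $X_m$ for the index of the cell containing $X$, and $x_j$ and $p_j$ for the center and the probability of cell $j$. Let $Y_m$ be the midpoint of the interval $[i\Delta,(i+1)\Delta)$, $i\in\Z$, containing $Y$. The law of $Y_m$, given $X_m=j$, is called {\it row} $j$.

We use the H\"older norms $\|\cdot\|_{C^s}$ for rational $s\geq0$. For $s=0$ this is the supremum norm, and for integers $s\geq1$ the derivatives of order $s-1$ are required to be Lipschitz. Fix $L\geq1$ and let $\cP_s$ be the set of densities with $\|\varphi\|_{C^s}\leq L$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $d,s,L$ and the universal machine. They never depend on $m$ or on sample sizes. We assume throughout that $m$ exceeds such a constant.

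\begin{Def}[regular additive noise model]${}$\\
A model $Y=f(X)+E$ with $E$ independent of $X$ is regular if $d=1$, $p\in\cP_2$, $\|f\|_{C^3}\leq L$, $f'\geq 1/L$, and $E$ has a five times continuously differentiable density with
\[
\int(1+|e|)^6\,|p_E^{(i)}(e)|\,de\leq L\qquad (i=0,\dots,5)\,.
\]
\end{Def}

The argument in \cite{JS} starts from a differential equation that expresses $p_Y$ through $p_{X|Y}$. After binning, there are such equations for $p_X$ as well:

\begin{Lem}[relation between $p_X$ and the binned conditional]${}$\\ \label{DGL}
In a regular model, let $\mu_j,\kappa_j$ be the mean and the third cumulant of row $j$, and $\mu_E,\kappa_E$ those of $E$. With all functions evaluated at $x_j$,
\begin{align}
\mu_j-\mu_E-f&=\frac{\Delta^2}{12}\,f'\,\Big(\varphi+\frac12\ln f'\Big)'+O(\Delta^3)\,,\label{mean}\\
\kappa_j-\kappa_E&=-\frac{\Delta^4}{120}\,f'^3\,(\varphi-\ln f')'+O(\Delta^5)\,.\label{skew}
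\end{align}
\end{Lem}

\noindent
Proof: Given $X_m=j$, write $X=x_j+\Delta U$. The density of $U$ on $[-\frac12,\frac12]$ is $1+\Delta\varphi'u+O(\Delta^2)$. For
$Z:=(f(X)-f(x_j))/\Delta=f'U+\frac12\Delta f''U^2+O(\Delta^2)$
we obtain, with errors $O(\Delta^2)$,
\[
\E Z=\Delta\Big(\frac{f'\varphi'}{12}+\frac{f''}{24}\Big),\qquad
\E Z^2=\frac{f'^2}{12},\qquad
\E Z^3=\Delta\Big(\frac{f'^3\varphi'}{80}+\frac{3f'^2f''}{160}\Big).
\]
The third cumulant of $Z$ is therefore $\Delta(f'^2f''-f'^3\varphi')/120+O(\Delta^2)$. Since cumulants of independent summands add, both equations hold for the unrounded $Y$.

Let $\varrho$ be the conditional density of $Y+\Delta V$, where $V$ is independent and uniform on $[-\frac12,\frac12]$. Row $j$ gives probability $\Delta\varrho(y)$ to the midpoint $y$. For $i\leq3$, the function $y^i\varrho(y)$ and its first five derivatives have $L^1$-norm at most $C$. By the Euler--Maclaurin formula, the first three moments of row $j$ agree with those of $\varrho$ up to $O(\Delta^5)$. Finally, the mean and the third cumulant of $V$ vanish. $\Box$

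\vspace{0.3cm}
Consider, for instance, $Y=X+E$ with standard Gaussian noise. This mechanism has constant complexity, so Postulate~\ref{IC} holds for every $p$. Yet $\mu_j\approx x_j+\Delta^2\varphi'(x_j)/12$, and the rows reveal $p$. Finer bins make this signal weaker, but they also make the reconstruction of $p$ more accurate. The outcome thus depends on the sample size.

The last step of the proof is Sheppard's correction \cite{Sheppard}. That a small error in a regressor introduces the logarithmic derivative of its density, as in (\ref{mean}), is known from Chesher \cite{Chesher}. Recent work quantifies the bias that binning causes in estimates of causal effects \cite{Ou}, and the bin widths that keep conditional independence tests valid \cite{Chen}. The effect of discretization on cause-effect methods was studied experimentally in \cite{Mooij}. Description length versions of Postulate~\ref{IC} are developed in \cite{Marx,Brog}. Beyond the qualitative warning in \cite{JS}, we know of no earlier result on the algorithmic dependence that binning creates.

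Section~\ref{AlIn} defines the empirical dependence measure of \cite{JS} and provides two tools. Section~\ref{Twin} proves a causal counterpart of (\ref{JSbound}). Section~\ref{Sharp} gives matching bounds for a fixed mechanism in any dimension. Section~\ref{Hide} shows how long a random mechanism can conceal the dependence, and Section~\ref{Rev} constructs the reversal.

\section{Algorithmic information of empirical distributions}
\label{AlIn}

Given $n$ independent observations of $(X,Y)$, let $A$ be the vector of counts of $X_m$. Following \cite[Section 6]{JS}, the conditional is estimated from a subsample in which all values of $X_m$ occur equally often. We take the first $r$ observations in each cell and let $B$ be the table of counts of their values of $(X_m,Y_m)$. The subsample has size $\ell:=rm^d\leq n$.

If a cell has fewer than $r$ observations, we complete it by fresh draws from its row. For $n\geq C\ell$ this happens with probability at most $m^de^{-cn/m^d}$. With this convention, $A$ and $B$ are statistically independent for each fixed model.

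We write $K$ for prefix complexity and $I(a:b):=K(a)+K(b)-K(a,b)$. {\it All complexities are conditional on $(m,\ell,n)$}, which would otherwise count as shared information. As usual, $\pleq$ hides an additive constant and $a^*$ stands for $(a,K(a))$. Computable functions and distributions are represented by their shortest programs. Relative entropy $D$ is measured in bits.

\begin{Def}[empirical dependence and precision dependent complexity \cite{JS}]${}$\\
We set $\Mxy:=I(A:B)$ and
$K_\epsilon(p_{X_m}):=\min\{K(q): D(p_{X_m}\|q)<\epsilon\}$,
where $q$ runs over computable distributions.
\end{Def}

The criterion of \cite{JS} accepts $X\rightarrow Y$ only if $\Mxy\approx0$.

We use three standard facts \cite{GTV,LV}. First, $K(a,b)\peq K(a)+K(b|a^*)$. Second, $K(b|\omega)\pleq-\log Q(b|\omega)$ for every lower semicomputable $Q\geq0$ with $\sum_bQ(b|\omega)\leq1$. We call such a $Q$ a {\it semimeasure}. Third, $I\pgeq0$ and
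\begin{equation}\label{DP}
I(a':b)\pleq I(a:b)+K(a'|a)\,.
\end{equation}
In particular, $I(a:b)\pgeq K(z)$ if $z$ can be computed from $a$ and also from $b$.

Our upper bounds rest on a variant of Levin's conservation inequality \cite{Levin}:

\begin{Lem}[conservation of independence under a wrong model]${}$\\ \label{Cons}
Let $B$ be a random string with any law $P$, and let $Q$ be a semimeasure. For all strings $a,\omega$,
\[
\E\, I(a:B)\pleq I(a:\omega)+D\big(P\,\|\,Q(\cdot|\omega)\big)\,.
\]
If $\omega$ is empty, the first term on the right can be omitted.
\end{Lem}

\noindent
Proof: By the three facts above,
\[
I(a:B)\pleq I(a:(\omega,B))\peq I(a:\omega)+K(B|\omega^*)-K(B|(a,\omega)^*)
\pleq I(a:\omega)+\log\frac{2^{-K(B|(a,\omega)^*)}}{Q(B|\omega)}\,.
\]
The inequalities of Jensen and Kraft give $\E\log\big(2^{-K(B|(a,\omega)^*)}/P(B)\big)\leq0$. $\Box$

\vspace{0.3cm}
For lower bounds we need that two approximations of the same vector share information. Rounding them to a common grid point, as in \cite{JS}, would cost $m$ bits. The next lemma avoids this loss. It is a simple form of a result of algorithmic rate-distortion theory \cite{VV}.

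\begin{Lem}[close vectors share information]${}$\\ \label{Close}
Let $\mathcal V$ be the set of vectors in $(\Delta\Z)^m$ whose entries are bounded by a fixed integer, and let $\tau\in(0,1]$ be a multiple of $\Delta$. If $u,v\in\mathcal V$ and $\|u-v\|_\infty\leq\tau$, then some $z\in\mathcal V$ satisfies
\[
\|z-u\|_\infty\leq2\tau\qquad\hbox{and}\qquad K(z)\leq I(u:v)+C\log m\,.
\]
\end{Lem}

\noindent
Proof: Let $w(z)$ be the sum of $2^{-K(z')}$ over the ball of radius $\tau$ around $z$ in $\mathcal V$. Choose the integer $k$ with $2^{-k}<w(u)\leq2^{1-k}$. Since $1\leq k\leq Cm\log m$, the pair $(k,\tau)$ has complexity $O(\log m)$. Given $(u,k,\tau)$, the weights $2^{k-1-K(z')}$ on the ball around $u$ are lower semicomputable, and their sum is at most one. Hence $K(v|u)\leq K(v)-k+C\log m$, which implies $k\leq I(u:v)+C\log m$.

Now enumerate all $z$ with $w(z)>2^{-k}$. Retain $z$ if its distance from all points retained earlier exceeds $2\tau$. The balls around retained points are disjoint, so there are fewer than $2^k$ of them, and each center has complexity at most $k+C\log m$. As $u$ occurs in the enumeration, one center is within $2\tau$ of $u$. $\Box$

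\section{Algorithmic dependencies induced by binning}
\label{Twin}

We can now turn Lemma~\ref{DGL} into a bound of the form (\ref{JSbound}) for the true causal direction.

\begin{Thm}[algorithmic dependence in the causal direction]${}$\\ \label{ThTwin}
Consider a regular additive noise model and let $C/m^2\leq\epsilon\leq1$.
\begin{enumerate}
\item[(a)] With probability at least $1-Cm^8/(\epsilon\ell)$,
\[
\Mxy\geq K_\epsilon(p_{X_m})-C\log m\,.
\]
\item[(b)] If $f$ is computable, then with probability at least $1-Cm^4/(\epsilon\ell)$,
\[
\Mxy\geq K_\epsilon(p_{X_m})-K(f)-C\log m\,.
\]
\item[(c)] If the law of $(X_m,Y_m)$ is computable, then
$I(p_{X_m}:p_{Y_m|X_m})\geq K_\epsilon(p_{X_m})-C\log m$.
\end{enumerate}
\end{Thm}

\noindent
Proof: The idea is to estimate the bounded vector
\[
\lambda_j:=\ln(p_j/p_1)=\varphi(x_j)-\varphi(x_1)+O(\Delta)
\]
once from $A$ and once from $B$. Put $f_j':=f'(x_j)$. The functions $\varphi'$ and $(\ln f')'$ are Lipschitz, so summing (\ref{skew}) and (\ref{mean}) gives
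\begin{align}
\lambda_j&=\ln\frac{f_j'}{f_1'}-120\,m^3\sum_{i<j}\frac{\kappa_i-\kappa_E}{f_i'^3}+O(\Delta)\,,\label{rec8}\\
\lambda_j&=-\frac12\ln\frac{f_j'}{f_1'}+12\,m\sum_{i<j}\frac{\mu_i-\mu_E-f(x_i)}{f_i'}+O(\Delta)\,.\label{rec4}
\end{align}
Let $t$ be the largest multiple of $\Delta$ not exceeding $\sqrt\epsilon/5$. Then $t\geq\sqrt\epsilon/10$, and $t/\Delta$ is at least a large constant. Estimates of $\lambda$ will be clipped and rounded to lie in $\mathcal V$, which adds at most $\Delta$ to their error. Undefined estimates are set to zero.

From $A$ we form $u_j:=\ln(A_j/A_1)$. By Chebyshev's inequality, $|A_j/(np_j)-1|\leq t/8$ for all $j$, except with probability $Cm^2/(\epsilon n)$. In that case $\|u-\lambda\|_\infty\leq t$.

For (a) we may assume $r\geq3$. Let $\hat\mu_j$ and $\hat\kappa_j$ be the symmetric unbiased estimators of $\mu_j$ and $\kappa_j$ computed from $B$. They are $U$-statistics with variance at most $C/r$, since the rows have bounded sixth moments. Except with probability $Cm^5/r=Cm^6/\ell$, we have $|\hat\mu_j-\mu_j|\leq\Delta^2$ for all $j$. By (\ref{mean}), difference quotients of adjacent $\hat\mu_j$ then give every $f_j'$ up to $O(\Delta)$.

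We supply $\kappa_E$ to accuracy $\Delta^5$ as advice of length $O(\log m)$. Substituting all these estimates into (\ref{rec8}) defines a vector $v$. Put $\eta_i:=\hat\kappa_i-\kappa_i$. Since $\kappa_i-\kappa_E=O(\Delta^4)$, we get
\[
\|v-\lambda\|_\infty\leq C(\Delta+R)\,,\qquad
R:=m^3\max_j\Big|\sum_{i<j}\frac{\eta_i}{f_i'^3}\Big|+m^2\sum_i|\eta_i|\,.
\]
The $\eta_i$ are independent and centered. The inequalities of Doob and Cauchy--Schwarz yield $\E R^2\leq Cm^7/r=Cm^8/\ell$. Hence $\|v-\lambda\|_\infty\leq t$, except with probability $Cm^8/(\epsilon\ell)$.

If both estimates succeed, Lemma~\ref{Close} with $\tau=2t$ and ineq.~(\ref{DP}) provide a vector $z$ with $\|z-\lambda\|_\infty\leq5t$ and $K(z)\leq I(A:B)+C\log m$. For $q_j\propto e^{z_j}$, Hoeffding's lemma gives
\[
D(p_{X_m}\|q)\ln2=\ln\sum_jp_je^{z_j-\lambda_j}-\sum_jp_j(z_j-\lambda_j)\leq\frac{(10t)^2}{8}<\epsilon\ln 2\,.
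\]
This proves (a).

For (b) we use (\ref{rec4}). The advice consists of a program for $f$ and of $\mu_E$ to accuracy $\Delta^3$. The slopes are obtained up to $O(\Delta)$ from difference quotients of $f$. With $\eta_i:=\hat\mu_i-\mu_i$, the same error bound holds for $R:=m\max_j|\sum_{i<j}\eta_i/f_i'|+\sum_i|\eta_i|$. Now $\E R^2\leq Cm^4/\ell$, and we conclude as before.

For (c), a program for $p_{X_m}$ gives $u$ directly. A program for the rows gives $\mu_j$ and $\kappa_j$ to accuracy $\Delta^5$, because the moment bound controls the tails. The proof of (a) then applies without sampling error. $\Box$

\vspace{0.3cm}
Parts (a) and (c) require no knowledge of $f$, and only one number about the noise. The term $K_\epsilon(p_{X_m})$ grows like a power of $1/\epsilon$ for the random densities of Section~\ref{Rev}. For them, the dependence {\it increases} without bound as the bins shrink, if each binned conditional is estimated accurately enough.

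\section{Matching bounds for a fixed mechanism}
\label{Sharp}

We now allow any dimension $d$ and drop additivity. Let $W_x$ be the law of $Y$, given $X=x$. We say that a program computes $W$ if it computes the bin probabilities $W_x(y)$ as functions of $x$. It computes $p$ if it computes the cell probabilities. Define
\[
\Lambda:=\begin{cases}\ell/m^{2+2s}&\hbox{for } 0\leq s\leq1\,,\\[2pt]
(\ell/m^4)^{d/(d+2s-2)}&\hbox{for } s\geq1\,.\end{cases}
\]

\begin{Thm}[order of the spurious information]${}$\\ \label{ThSharp}
Let the program $\omega$ compute $W$, and assume
$\int(\sqrt{dW_x}-\sqrt{dW_{x'}})^2\leq L^2\|x-x'\|^2$ for all $x,x'$.
\begin{enumerate}
\item[(a)] For every $p\in\cP_s$,
\[
\E\,\Mxy\leq K(\omega)+C(1+\Lambda)\,.
\]
If a program $\pi$ computes $p$, then $K(\omega)$ can be replaced with $I(\pi:\omega)$.
\item[(b)] Let $F(x):=P(Y<0|X=x)$ be continuously differentiable and non-constant. For all $m,\ell,n$ there is a computable $p\in\cP_s$ such that, with probability at least $0.99$,
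\[
\Mxy\geq c\min\{\Lambda,m^d\}-C\,.
\]
In this part the constants also depend on $W$.
\end{enumerate}
\end{Thm}

\noindent
Proof of (a): We compare the rows produced by two densities proportional to $e^\varphi$ and $e^{\tilde\varphi}$, where $|\varphi|,|\tilde\varphi|\leq C$. Suppose that $\varphi-\tilde\varphi$ varies by at most $t$ on a cell. The two conditional densities $u,\tilde u$ of $X$, relative to the uniform distribution on the cell, then satisfy $|u-\tilde u|\leq Ct$ and $\tilde u\geq c$.

Let $x,x'$ be independent and uniform on the cell, and $\overline W:=\E W_x$. The rows differ at $y$ by $\E[(u-\tilde u)(x)(W_x(y)-\overline W(y))]$. By Cauchy--Schwarz, the square of this difference is at most
\[
Ct^2\big(\E|W_x(y)-W_{x'}(y)|\big)^2\leq Ct^2\,\overline W(y)\,\E\Big(\sqrt{W_x(y)}-\sqrt{W_{x'}(y)}\Big)^2 .
\]
The second row is at least $c\overline W$, and binning does not increase the Hellinger distance. Thus the $\chi^2$-divergence of the rows is at most $Ct^2\Delta^2$. If $t$ works for all cells, the corresponding laws of $B$ satisfy
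\begin{equation}\label{rows}
D(P_\varphi\|P_{\tilde\varphi})\leq C\ell\,t^2\Delta^2\,.
\end{equation}

For $s\leq1$ we take $\tilde\varphi=0$ and $t=C\Delta^s$. Then $Q:=P_0$ is computable from $\omega$, and $D(P_\varphi\|Q)\leq C\Lambda$.

For $s>1$ we average over a net, as in \cite{YB}. Put $\delta:=\min\{1,\Lambda^{-(s-1)/d}\}$. By extension and smoothing, $\varphi$ is a limit, uniformly in the gradient, of rational polynomials with $C^s$-norm below a constant. Enumerate all such polynomials. For each, compute to accuracy $\delta/8$ the uniform distance of its gradient from those retained so far, and retain it if the result exceeds $\delta/2$. The retained gradients are $\delta/4$-separated, and one of them is within $\delta$ of $\nabla\varphi$.

A bounded subset of $C^{s-1}([0,1]^d)$ has uniform metric entropy $O(\delta^{-d/(s-1)})$ \cite{KT}. Hence the number of retained polynomials has a computable bound $N$ with $\log N\leq C(1+\Lambda)$. The sum $Q:=N^{-1}\sum P_{\tilde\varphi}$ over them is a semimeasure, given $\omega$. Ineq.~(\ref{rows}) with $t=C\delta\Delta$ shows
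\[
D(P_\varphi\|Q)\leq\log N+C\ell\Delta^4\delta^2\leq C(1+\Lambda)\,.
\]

In both cases, since $A$ and $B$ are independent, Lemma~\ref{Cons} yields
$\E I(A:B)\leq\E I(A:\omega)+C(1+\Lambda)$.
We always have $I(A:\omega)\pleq K(\omega)$. If $\pi$ computes $p$, it also computes the law of $A$, and Lemma~\ref{Cons} gives $\E I(A:\omega)\pleq I(\pi:\omega)$.

\vspace{0.2cm}
\noindent
Proof of (b): The idea is to write a string into $p$ that can be decoded from $A$ and also from $B$. We may assume that $\Lambda_0:=\min\{\Lambda,m^d\}$ is large.

After permuting coordinates, there is a rational cube on which $\partial_1F$ has constant sign and modulus at least $c$. For $s\leq1$ put $h:=4\Delta$. For $s>1$ let $h$ be the least multiple of $4\Delta$ with $h\geq\Lambda^{-1/d}$. In both cases
\begin{equation}\label{scale}
h^{-d}\geq c\Lambda_0\qquad\hbox{and}\qquad\ell\Delta^4h^{2s-2}\geq c\Lambda_0\,.
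\end{equation}
The cube contains $k\geq ch^{-d}$ disjoint blocks $z_i+[0,h)^d$ that are unions of cells. Fix a smooth computable function $\psi$ with integral zero, supported in $(0,1)^d$, that equals the first coordinate on $[\frac14,\frac12]^d$. For $\sigma\in\{0,1\}^k$ define
\[
p_\sigma(x):=1+\alpha\sum_i\sigma_i\,\psi\Big(\frac{x-z_i}{h}\Big)\,,\qquad\alpha:=c_0h^s\,.
\]
For a small rational constant $c_0$, all $p_\sigma$ lie in $\cP_s$.

Suppose that $\sigma$ and $\sigma'$ differ in at least $k/4$ positions. For these positions $i$, consider the cells in $z_i+h[\frac14,\frac12]^d$. They make up a fraction at least $c$ of all cells. On each of them one density, say $p_{\sigma'}$, equals $1$. The other is at least $1+\alpha/4$ and is affine in the first coordinate $x^{(1)}$, with slope $\alpha/h$. So the two laws of $X_m$ have total variation distance at least $c\alpha$. In each such cell, the probabilities of $Y<0$ differ by
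\[
\frac{|\Cov(F(x),p_\sigma(x))|}{\E p_\sigma(x)}
\geq c\,\frac{\alpha}{h}\,|\Cov(F(x),x^{(1)})|\geq c\,\frac{\alpha\Delta^2}{h}\,,
\]
where $x$ is uniform on the cell. The last step follows from the bound on $\partial_1F$ by conditioning on the other coordinates.

The affinity $\sum\sqrt{PP'}$ of two laws at total variation distance $\tau$ is at most $e^{-\tau^2/2}$. It is multiplicative over independent observations and is unchanged by passing to counts. Hence the two laws of $A$ have affinity at most $e^{-cn\alpha^2}$, and those of $B$ at most $e^{-c\ell\alpha^2\Delta^4/h^2}$. By (\ref{scale}) and $n\geq\ell$, both are at most $2^{-c_1\Lambda_0}$ for some $c_1>0$.

The greedy Gilbert construction gives $2^{k/8}$ or more strings at mutual distance at least $k/4$. Keep the first $2^{\lfloor c_2\Lambda_0\rfloor}$, where $c_2\leq c_1/2$ is a small rational constant. From either $A$ or $B$ we can compute a codeword whose likelihood is at least half of the maximum. A given wrong codeword has at least half the likelihood of the true one with probability at most $\sqrt2$ times the affinity. Thus both decoders return $\sigma$, except with probability $3\cdot2^{-c_1\Lambda_0/2}\leq0.01$. In that case $I(A:B)\pgeq K(\sigma)$. By Kraft's inequality, some codeword has $K(\sigma)\geq\lfloor c_2\Lambda_0\rfloor$. $\Box$

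\vspace{0.3cm}
The two bounds match as long as $\Lambda\leq m^d$, that is, $\ell\leq m^{d+2s+2}$. The hypotheses hold, for example, for $Y=f(X)+E$ with standard Gaussian $E$ and any computable, continuously differentiable, non-constant $f$. Since $W$ is fixed, the densities in (b) share only a bounded amount of information with it before binning.

Every cell must be represented in the subsample, so $\ell=rm^d$ cannot be made small at will. Theorem~\ref{ThSharp} therefore has the following immediate consequence:

\begin{Cor}[critical dimension]${}$\\ \label{Dim}
Let $W$ be as in Theorem~\ref{ThSharp}(b) and $s\geq1$. As $m\to\infty$, the quantity $\sup_{p\in\cP_s}\E\,\Mxy$ stays bounded if and only if $\ell=O(m^4)$. This is compatible with $r\to\infty$ if and only if $d\leq3$. For $d\geq5$ and every $r\geq1$,
\[
\sup_{p\in\cP_s}\E\,\Mxy\geq c\,m^{d(d-4)/(d+2s-2)}-C\,.
\]
\end{Cor}

Section 7 of \cite{JS} suggests about $\sqrt n$ bins on an interval of length about $n^{1/4}$, so that $\Delta$ is of order $n^{-1/4}$. For $d=1$ and $\ell$ proportional to $n$, this is the largest order of bin width that keeps $\Mxy$ bounded when $s\geq1$. For $s<1$ it allows $n^{(1-s)/2}$ spurious bits, up to the number of cells.

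\section{Mechanisms drawn from a nonparametric family}
\label{Hide}

If $f$ is unknown, the correction in (\ref{mean}) can be mistaken for a part of $f$. We show that this conceals the dependence until the third cumulant becomes visible. We also show that a family of mechanisms without the additive structure can conceal it at every sample size.

Let $d=1$. Put $e_1:=1$, $e_{2i}(x):=\cos(\pi ix)$, $e_{2i+1}(x):=\sin(\pi ix)$, and
\[
g_\xi:=\frac14\sum_{k\geq1}\xi_kk^{-5}e_k\,,
\]
where the $\xi_k$ are independent and uniform on $[-1,1]$. For $2$-periodic functions we use the translation invariant norm $\|G\|_\cA:=\sup_{k\in\Z}(1+|k|)^4|\hat G(k)|$, where $\hat G(k)$ are the Fourier coefficients. Elementary estimates give
\begin{equation}\label{alg}
\|GH\|_\cA\leq C\|G\|_\cA\|H\|_\cA\,,\qquad c\|G\|_{C^2}\leq\|G\|_\cA\leq C\|G\|_{C^4}\,,\qquad\|g_\xi'\|_\cA\leq C\,.
\end{equation}

\begin{Lem}[absorbing a small correction]${}$\\ \label{Abs}
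Let $H$ be a real trigonometric polynomial of degree at most $m$ that depends affinely on $\xi$ and satisfies $\|H\|_\cA\leq C_0\Delta^2$ for all $\xi$. Define $\tilde\xi$ by $g_{\tilde\xi}=g_\xi+H$. Then $\xi\mapsto\tilde\xi$ is injective, and the law of $\tilde\xi$ is at most $C\nu$. Here $\nu$ is a computable product distribution depending only on $m$ and $C_0$, and $C$ depends only on $C_0$.
\end{Lem}

\noindent
Proof: Only the first $J:=2m+1$ coordinates change, each by at most $C\Delta^2J\leq\theta:=C_1/m$ for some integer $C_1$. Let $\nu$ make these coordinates uniform on $[-1-\theta,1+\theta]$ and the others uniform on $[-1,1]$.

Fix the coordinates beyond $J$. The map on the first $J$ is affine, with linear part $\mathrm{id}+R$. Comparing opposite points of $[-1,1]^J$ shows $\|R\|_{\infty\to\infty}\leq\theta$. Hence $|\det(\mathrm{id}+R)|\geq(1-\theta)^J>0$. The density of $\tilde\xi$ relative to $\nu$ is thus at most $((1+\theta)/(1-\theta))^J\leq C$. $\Box$

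\begin{Thm}[concealment by a random mechanism]${}$\\ \label{ThHide}
Let $p\in\cP_5$, and take expectations over $\xi$ and the sample.
\begin{enumerate}
\item[(a)] If $Y=X+g_\xi(X)+E$ with standard Gaussian $E$, then $\E\,\Mxy\leq C(1+\ell/m^8)$.
\item[(b)] If $Y\in\{0,1\}$ and $P(Y=1|X=x)=\frac12+g_\xi(x)$, then $\E\,\Mxy\leq C$ for all $\ell$ and $n$.
\end{enumerate}
\end{Thm}

\noindent
Proof: The idea is to attribute the rows to a uniform cause and a slightly different mechanism. Extend $\varphi$ to a $2$-periodic function with bounded $C^5$-norm. We will find $H$ as in Lemma~\ref{Abs} such that every row for $(p,g_\xi)$ has relative entropy at most $\delta$ from the corresponding row for the uniform density and $g_\xi+H$. Here $\delta=C\Delta^8$ in (a), and $\delta=0$ in (b).

This suffices. Let $Q$ be the law of $B$ when $X$ is uniform and the coefficients have law $\nu$. It is computable and does not depend on $p$. By Lemma~\ref{Abs} and the chain rule, the true law of $B$, averaged over $\xi$, has relative entropy at most $C+\ell\delta$ from $Q$. Since $A$ is independent of $(\xi,B)$, Lemma~\ref{Cons} gives the claim.

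(a) Put $f(x):=x+g_\xi(x)$ and $G:=f'\varphi'/12$. By (\ref{alg}), $\|G\|_\cA\leq C$. Let $H$ be the Fourier series of $\Delta^2G$, truncated at degree $m$. It satisfies the hypotheses of Lemma~\ref{Abs}, and $H=\Delta^2G+O(\Delta^5)$.

Fix a cell $j$. Let $X$ follow $p$ conditioned on the cell, and let $\tilde X$ be uniform on it. Define
\[
T:=f(X)-f(x_j)\,,\qquad T_0:=f(\tilde X)-f(x_j)\,,\qquad\tilde T:=T_0+H(\tilde X)\,.
\]
All three are $O(\Delta)$. The density of $(X-x_j)/\Delta$ is $1+\Delta\varphi'(x_j)u+\Delta^2b_j(u^2-\frac1{12})+O(\Delta^3)$ with bounded $b_j$. Odd powers of $u$ integrate to zero, so
\[
\E T-\E T_0=\Delta^2G(x_j)+O(\Delta^4)\,,\qquad\E T^i-\E T_0^i=O(\Delta^4)\quad(i=2,3)\,.
\]
The same relations hold with $\tilde T$ in place of $T$, because $\|H\|_{C^2}\leq C\Delta^2$ and $\E T_0=O(\Delta^2)$. Thus the first three moments of $T$ and $\tilde T$ agree up to $O(\Delta^4)$.

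Relative to the standard Gaussian, $T+E$ has density $\E e^{yT-T^2/2}\geq e^{-|y|-1}$, and likewise for $\tilde T$. By Taylor expansion to third order, the two relative densities differ by at most $C\Delta^4(1+y^4)e^{|y|}$. The $\chi^2$-divergence is therefore $O(\Delta^8)$, and binning does not increase it.

(b) Put $F:=\frac12+g_\xi$. With $U$ uniform on $[-\frac12,\frac12]$, define
\[
G(x):=\frac{\Cov\big(F(x+\Delta U),\,p(x+\Delta U)\big)}{\E\,p(x+\Delta U)}\,.
\]
Then $P(Y=1|X_m=j)$ is $G(x_j)$ plus the uniform average of $F$ on cell $j$. For $|u|\leq\frac12$, the function $F(\cdot+\Delta u)-F=\int_0^{\Delta u}F'(\cdot+t)\,dt$ has $\cA$-norm $O(\Delta)$. The same holds for $p$, and the reciprocal of the denominator has bounded $C^4$-norm. Hence $\|G\|_\cA\leq C\Delta^2$.

On the points $x_j=(j-\frac12)/m$, Fourier modes whose frequencies differ by $2m$ are negatives of each other. Moving every frequency into $[-m,m]$ in this way, and taking the real part, gives a trigonometric polynomial that equals $G$ at all $x_j$. Its $\cA$-norm is $O(\Delta^2)$, since $\sum_{i\in\Z}(1+|k+2mi|)^{-4}\leq C(1+|k|)^{-4}$ for $|k|\leq m$.

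Averaging over a cell multiplies the mode $k$ by $\sin(\pi k/2m)/(\pi k/2m)\geq2/\pi$, read as $1$ for $k=0$. Dividing the coefficients by these factors gives a polynomial $H$ whose average on cell $j$ is exactly $G(x_j)$. It depends linearly on $\xi$, and $\|H\|_\cA\leq C\Delta^2$. Finally, $\frac12+g_{\tilde\xi}$ takes values in $[0,1]$ on the support of $\nu$, so $Q$ is well defined. $\Box$

\vspace{0.3cm}
The models in (a) have $f'>1/2$ and are regular for suitable $L$. Together with the complex densities of the next section, this shows that the exponent $8$ in Theorem~\ref{ThTwin}(a) cannot be lowered.

\section{Comparing the two causal directions}
\label{Rev}

One might tolerate some dependence in both directions and choose the direction with less. We show that this rule can also fail. Define $\Myx:=I(A':B')$, where $A'$ contains the counts of all values of $Y_m$. The table $B'$ counts the values of $X_m$ for the first $r$ observations in each of the $m$ bins of $Y$ that cover $[0,1)$, completed as before. The following upper bound holds for any other fixed choice of bins and quotas as well.

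\begin{Lem}[Gaussian noise limits the anticausal dependence]${}$\\ \label{Anti}
If $Y=f(X)+E$ with $|f|\leq L$ and standard Gaussian $E$, then $\E\,\Myx\leq C\log^2n$, in any dimension $d$.
\end{Lem}

\noindent
Proof: Consider all mixtures of unit variance Gaussians with means in $[-L,L]$. Their densities can be covered by $\exp(C\log^2(1/\eta))$ brackets of $L^1$-size $\eta<1/2$ \cite[Theorem 3.1]{GvdV}. Taking $\eta=1/n$, each of them is bounded above by one of $2^{C\log^2n}$ functions of integral at most $1+1/n$.

Let $\overline P(a)$ be the supremum of the probability of $A'=a$ over these mixtures. Then $\sum_a\overline P(a)\leq(1+1/n)^n2^{C\log^2n}$. The supremum can be restricted to finite mixtures with rational parameters, so it is lower semicomputable. Dividing $\overline P$ by a computable bound on its sum gives a semimeasure from which the law of $A'$ has relative entropy $O(\log^2n)$. Since $A'$ and $B'$ are independent, Lemma~\ref{Cons} applies. $\Box$

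\vspace{0.3cm}
We now draw one density, to be used for all $m$:
\begin{equation}\label{prior}
p(x):=1+\frac12\sum_{k\geq1}\zeta_kk^{-7}\cos(\pi kx)\,,
\end{equation}
with $\zeta_k$ independent and uniform on $[-1,1]$. It always lies in $\cP_5$ for suitable $L$.

\begin{Thm}[reversal of the asymmetry]${}$\\ \label{ThRev}
Let $X$ have the density (\ref{prior}). Let $Y=f(X)+E$ with standard Gaussian $E$, $\|f\|_{C^3}\leq L$ and $f'\geq1/L$. Fix $\gamma>1$ and put $r=\lceil m^{\gamma-1}\rceil$, $\ell=rm$ and $n=\lceil\ell\log m\rceil$. As $m\to\infty$, the following holds over the choice of $\zeta$ and the sample, with constants depending also on $\gamma$.
\begin{enumerate}
\item[(a)] If $f(x)=x$ and $\gamma\leq4$, then
\[
\E\,\Mxy\leq C\qquad\hbox{and}\qquad P(\Myx\geq c\log m)\to1\,.
\]
\item[(b)] If $f$ is computable and $\gamma>4$, or if $f$ is arbitrary and $\gamma>8$, then
\[
P(\Mxy\geq m^c)\to1\qquad\hbox{and}\qquad\E\,\Myx\leq C\log^2m\,.
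\]
\end{enumerate}
\end{Thm}

\noindent
Proof: The upper bounds follow from Theorem~\ref{ThSharp}(a) and Lemma~\ref{Anti}.

(a) Let $\vartheta:=\int xp(x)dx$. It is affine in $\zeta_1$ with non-zero slope, so it has a bounded density. The mean of $Y_m$ computed from $A'$ estimates $\vartheta$ with an error of order $\Delta+n^{-1/2}$ in probability.

Given $Y\in[0,\Delta)$, the density of $X$ is proportional to $p(x)e^{-x^2/2}(1+O(\Delta))$. Average the $r$ cell centers that $B'$ records for this bin, with weights proportional to $e^{x_j^2/2}$. This estimates $\vartheta$ with an error of order $\Delta+r^{-1/2}$.

Put $b:=\lfloor c\log m\rfloor$ with $c$ small. With probability tending to one, both errors are below $2^{-b}$. The integer $\lfloor2^b\vartheta\rfloor$ can then be computed from either string and $O(1)$ bits. It takes each value with probability $O(2^{-b})$, so its complexity is at least $b/2$ with probability tending to one. Now apply (\ref{DP}).

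(b) Put $\epsilon:=m^{-\beta}$, where $0<\beta<2$ is smaller than $\gamma-4$ in the first case and $\gamma-8$ in the second. By Theorem~\ref{ThTwin}, it suffices to bound $K_\epsilon(p_{X_m})$ below by a power of $1/\epsilon$.

Fix a distribution $q$. If $D(p_{X_m}\|q)<\epsilon$, then Pinsker's inequality and $\Delta\leq\sqrt\epsilon$ give
\[
\Big|\frac{\zeta_k}{4k^7}-\sum_jq_j\cos(\pi kx_j)\Big|\leq Ck\sqrt\epsilon\qquad\hbox{for all } k\geq1\,.
\]
This confines $\zeta_k$ to an interval of length at most one for every $k\leq k_0:=\lfloor c\epsilon^{-1/16}\rfloor$. That event has probability at most $2^{-k_0}$. At most $2^{k_0/2}$ distributions have complexity below $k_0/2$. Hence $K_\epsilon(p_{X_m})\geq k_0/2$ with probability at least $1-2^{-k_0/2}$. $\Box$

\vspace{0.3cm}
By Markov's inequality, choosing the direction with less dependence is right in (a) and wrong in (b), with probability tending to one. For $Y=X+E$, the model and the bins are the same in both cases, and only the amount of data differs. The probability that any bin has to be completed tends to zero here, so the result concerns the observed subsamples.

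In dimension $d\geq5$, Theorem~\ref{ThSharp}(b) and Lemma~\ref{Anti} show more for each fixed Gaussian model covered by both. At every fine resolution, for every $r\geq1$ and $n$ polynomial in $m$, some $p\in\cP_s$ makes the wrong direction win with probability above $0.9$.

Finally, we compare with the accuracy required for (\ref{JSbound}). Theorem 3 of \cite{JS} assumes that the statistical mutual information of $X$ and $E$ is at most $\beta^3\epsilon^2/(32m^6)$, where $\beta\leq m^{-2}$ is a lower bound on the joint probabilities. At the estimation accuracy $1/n$ used there, verifying this takes on the order of $m^{12}$ observations or more. A subsample of comparable size lies beyond both of our thresholds.

\section{Conclusions}

We have examined whether algorithmic dependence still singles out the anticausal direction after continuous variables are binned. For a fixed smooth, computable and non-degenerate mechanism, and Lipschitz or smoother log-densities, the causal dependence is uniformly bounded exactly when the subsample has size $O(m^4)$. The procedure of \cite{JS} cannot meet this condition in five or more dimensions. Among regular scalar additive noise models, a random regression function can raise the exponent to $8$, and none can raise it further. Beyond these thresholds, Gaussian models with the random densities (\ref{prior}) show more dependence in the causal direction than in the anticausal one.

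These results do not contradict the lower bounds of \cite{JS}, nor do they say that testing residuals for independence fails. They limit the use of Postulate~\ref{IC} on binned data as a justification for that test. Theorem~\ref{ThHide}(b) indicates the reason: a sufficiently flexible family of mechanisms absorbs the averaging within a bin, while additive noise models do not. The rigidity that lets $p_{X|Y}$ reveal $p_Y$ also lets the binned $p_{Y|X}$ reveal $p_X$. We have not determined the threshold for unknown regression functions of several variables.

\end{document}
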